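# SCEPTER: Minimum Counterfactual Explanations from a Near-Optimal Number of PageRank Computations

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation is a set of a user's own actions whose deletion changes her top recommendation. For Personalized PageRank (PPR) recommenders, the PRINCE algorithm finds a smallest such set in polynomial time, using one PPR computation per candidate replacement item. We determine, up to logarithmic factors, how many computations are needed. Our algorithm SCEPTER finds an exactly minimum explanation, of size $k$, with $\tilde O(k+\sqrt k/\varepsilon+\nu)$ PPR computations. Here $\nu$ counts the items that miss becoming the replacement by a relative margin below $\varepsilon$, and the bound holds for all $\varepsilon$ at once. The term $\nu$ disappears on every graph if scores are compared with tolerance $\varepsilon$. It also disappears, with no loss of exactness, if the recommender perturbs its scores by relative noise of scale $\varepsilon$. In both settings, short explanations are found over the whole catalog in near-linear time. We prove unconditionally that each of the three terms is necessary, and we add running-time lower bounds under the Orthogonal Vectors conjecture.

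## 1 Introduction

**Motivation.** A provider can justify a recommendation by naming a few past actions without which the user would have seen something else. Ghazimatin, Balalau, Saha Roy and Weikum [1] formalized this idea for PPR recommenders. Their main theorem states that a minimum set of such actions is computable in polynomial time. A provider who answers requests on demand needs more: an explanation should cost little more than the recommendation itself.

**Limitations of state-of-the-art.** The cost of PRINCE [1] is dominated by computing PPR vectors, which we call *solves*. With $N$ candidate items, it makes about $N$ solves. Computing the same scores from the side of the user's $d$ actions lowers this to $\min(d,N)$. The total time can still be quadratic in the size of the graph, and we know of no better guarantee.

The experiments in [1] consider only the top 20 or fewer items, in graphs with tens of thousands of items. This restriction affects the answer. On their Amazon data, widening the list from 3 to 20 items shrinks the average explanation from 5.09 to 1.80 actions. It also raises the time with on-the-fly scores from 39 to 224 seconds.

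**Approach.** We present SCEPTER (**S**ampled **C**ounterfactual **E**xplanations for **P**ageRank by **T**hreshold **E**stimation and **R**efinement). Deleting an action can reduce the recommended item's lead over *any* rival by at most that action's contribution to the recommended item. One sample of actions, drawn according to these contributions, therefore serves all rivals. It gives a lower bound on the explanation size for every item, and only items with small lower bounds need solves of their own.

**Contributions.** Let $k$ be the minimum explanation size. The notations $\tilde O$ and $\tilde\Omega$ hide logarithmic factors.

| Task | Solves, following [1] | Solves, SCEPTER | Lower bound |
|---|---|---|---|
| Exact minimum | $\min(d,N)$ | $\tilde O(k+\sqrt k/\varepsilon+\nu)$ | $\tilde\Omega(k+\sqrt k/\varepsilon+\nu)$ |
| Tolerance $\varepsilon$ | $\min(d,N)$ | $\tilde O(k+\sqrt k/\varepsilon)$ | $\tilde\Omega(k+\sqrt k/\varepsilon)$ |
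| Tolerance $\varepsilon$, deterministic | $\min(d,N)$ | $O(k/\varepsilon)$ | $\Omega(k/\varepsilon)$ |

- SCEPTER solves the exact problem of [1] without knowing $k$, $\varepsilon$ or $\nu$, and never uses more than $O(\min(d,N))$ solves (Theorem 1).
- With a tolerance, the bound holds on all graphs. It is $\tilde O(1/\varepsilon^2)$, however large $k$ is, if the actions outside the $k$ strongest supply a constant share of the recommended item's score (Theorem 2).
- For recommenders with randomized ranking, such as softmax sampling, exact explanations are equally cheap (Theorem 3).
- The bounds in the table are tight (Theorem 4). Under the Orthogonal Vectors conjecture, the unrestricted exact problem needs essentially quadratic time, so some parameter such as $\nu$ is unavoidable (Theorem 5).

## 2 Computational Model

**Personalized PageRank.** Let $G$ be a directed weighted graph with $m$ edges and transition matrix $W$. For teleportation probability $\alpha\in(0,1)$,
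$$PPR(v,\cdot)=\alpha\sum_{l\ge0}(1-\alpha)^l e_vW^l .$$
The *actions* $A$ of user $u$ are her $d\ge2$ outgoing edges $a=(u,n_a)$ with $n_a\ne u$. The recommendation $rec$ has the highest score $PPR(u,\cdot)$ among the items that are not out-neighbors of $u$, and we assume this score is positive. The other $N$ such items are the *candidates*, listed in a fixed order.

**Counterfactual explanations.** As in [1], deleting $S\subsetneq A$ changes only row $u$ of $W$, rescaling the surviving actions by a common factor. We write $PPR(\cdot,\cdot\,|\,S)$ for the resulting scores. For $S=A$, walks that reach $u$ go no further. The set $S$ is a *counterfactual explanation* if $PPR(u,i|S)>PPR(u,rec|S)$ for some candidate $i$.

Define the nonnegative *contributions*
$$x_{ai}=W(u,n_a)\,PPR(n_a,i|A),\qquad r_a=x_{a,rec}.$$
Let $X=(x_{ai})$ be their $d\times N$ matrix over the candidates. Cutting each walk at its last visit to $u$ gives the decomposition of [1]: for $S\neq A$,
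$$PPR(u,i|S)=c_S\sum_{a\notin S}x_{ai},\tag{1}$$
where $c_S>0$ does not depend on the item $i$. Put
$$z_{ai}=r_a-x_{ai},\qquad g_i=\sum_a z_{ai},\qquad T_i(k)=\max_{|S|\le k}\sum_{a\in S}z_{ai}.$$
By (1), candidate $i$ can overtake $rec$ after at most $k$ deletions exactly when $T_i(k)>g_i$. We then say that $i$ *wins at budget $k$*. Let $k_i$ be the least such budget, or $d$ if there is none. Sorting column $i$ gives $k_i$ and a corresponding set. Let $k^*=\min_i k_i$, so that $k^*=d$ means no explanation exists.

**Near misses.** Candidate $i$ is *$\varepsilon$-close at budget $k$* if some $S$ with $|S|\le k$ satisfies
$$PPR(u,i|S)>(1-\varepsilon)\,PPR(u,rec|S).\tag{2}$$
It is a *near miss* at that budget if it is $\varepsilon$-close but does not win. Let $\nu(\varepsilon)$ count the candidates that are near misses at budget $k^*-1$ or $k^*$.

Let $R=\sum_a r_a$, and let $B_k$ be the sum of all but the $k$ largest $r_a$. Put $\rho=B_{k^*}/R$.

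**Cost.** A *forward* or *reverse solve* multiplies the matrix $PPR(\cdot,\cdot|A)$ by a vector on the left or right, respectively. One solve yields a row of $X$, a column of $X$, all column sums, or $r$.

Like the analysis in [1], ours treats solves as exact. Our upper bounds use only the nonnegativity of $X$ and $r$, so they also apply verbatim to walks truncated after $\lceil\alpha^{-1}\ln(1/\xi)\rceil$ steps. A solve then takes $O(m\alpha^{-1}\log(1/\xi))$ arithmetic operations. Truncation changes each lead $\sum_{a\notin S}z_{ai}$ by at most $\xi$. A minimum explanation for the truncated scores is therefore one for the true scores whenever $|g_i-T_i(k)|>2\xi$ for all $i$ and all $k\le k^*$.

**Formal problem statement.** Given $G$, $u$ and $rec$, find a counterfactual explanation of size $k^*$ and a candidate that overtakes $rec$, or report that none exists. One more solve then gives the entire new ranking. In the tolerant version, find an *$\varepsilon$-explanation*: a pair $(S,i)$ with $|S|\le k^*$ that satisfies (2).

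## 3 The SCEPTER Algorithm

The difficulty is that each candidate has its own best set of actions to delete. We avoid choosing these sets by using the standard formula for a sum of largest entries [2]. With $y_+=\max(y,0)$, it reads
$$T_i(k)=\min_{\lambda\ge0}\Big[k\lambda+\sum_a(z_{ai}-\lambda)_+\Big].$$
For every $i$ and $\lambda$, the summand for action $a$ lies in $[0,r_a]$. This allows threshold sampling [3] with weights $r_a$.

Fix a failure probability $\delta\in(0,1)$, and let $L=\ln(8d^2N/\delta)$. For a sample size $s<d$, define
$$\tau=\min_{0\le j<s}\frac{B_j}{s-j},\qquad p_a=\min(1,r_a/\tau).\tag{3}$$
If $\tau=0$, set $p_a=1$ when $r_a>0$, and $p_a=0$ otherwise. The minimizing $j$ shows that $\sum_ap_a\le s$.

Draw a set $H$ by including each action $a$ independently with probability $p_a$, and redraw until $|H|\le2s$. By Markov's inequality, each draw is accepted with probability at least $1/2$. The estimate and its error allowance are
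$$\hat T_i(k)=\min_{\lambda\ge0}\Big[k\lambda+\sum_{a\in H}\frac{(z_{ai}-\lambda)_+}{p_a}\Big],$$
$$\mathrm{err}(k)=\min\Big\{\tau\sqrt{k\min(k,L)},\ \sqrt{2\tau RL}+\tau L\Big\}.$$
Both are nondecreasing in $k$.

**Algorithm 1: SCEPTER**

1. Compute $r$ and all $g_i$ with two solves. Set $s=1$.
2. If $s\ge\min(d,N)$, compute all of $X$ by rows or by columns, whichever is cheaper, and return the exact answer.
3. Draw $H$, and compute its rows of $X$ by forward solves.
4. For each candidate $i$, let $\ell_i$ be the least $k\in\{0,\dots,d-1\}$ with $\hat T_i(k)+\mathrm{err}(k)>g_i$, or $d$ if there is none.
5. Rank the candidates by increasing $\ell_i$, breaking ties by the fixed order. Compute $k_i$ for the first $s$ of them by reverse solves. Let $b$ be the smallest value found.
6. If $b\le\ell_j$ for the candidate $j$ of rank $s+1$, return an explanation attaining $b$, or "none" if $b=d$. Otherwise double $s$ and go to step 2.

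The *deterministic variant* lets $H$ consist of the $s$ actions with the largest $r_a$, each with $p_a=1$. It uses $\mathrm{err}(k)=k\tau$.

A round makes at most $3s$ solves. The minimum defining $\hat T_i(k)$ is attained at $0$ or at a sampled value $z_{ai}$. After sorting, it can be evaluated in $O(s)$ operations, so binary search finds $\ell_i$ in $O(s\log d)$ operations. Steps 5 and 6 need only linear-time selection of the first $s+1$ candidates. Apart from solves, a round thus takes $O(s(d+N)\log d)$ operations, in expectation over the redraws.

## 4 Correctness Proof

The analysis has two parts:

- (i) One sample estimates $T_i(k)$ for all candidates and budgets simultaneously.
- (ii) Once the error is small relative to $B_{k^*}$, only near misses can delay termination.

**Lemma 1.** *With probability at least $1-\delta$, we have $|\hat T_i(k)-T_i(k)|\le\mathrm{err}(k)$ in every round, for all $i$ and all $k<d$. For the deterministic variant this always holds.*

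*Proof.* For $k=0$, both quantities are zero. Fix a round, a candidate $i$ and $k\ge1$. Number the actions so that $y_a=(z_{ai})_+$ is nonincreasing. Then $T_i(k)=\sum_{a\le k}y_a$ and $y_a\le r_a$. Let $\omega_a=1/p_a$ for $a\in H$, and $\omega_a=0$ otherwise. Define
$$U_a=(\omega_a-1)y_a,\qquad D_k=\max_{j\le k}\Big|\sum_{a\le j}U_a\Big| .$$

We first show that
$$|\hat T_i(k)-T_i(k)|\le D_k.\tag{4}$$
For $\lambda\ge0$, write $(y_a-\lambda)_+=c_ay_a$, where $c_a=(1-\lambda/y_a)_+$ if $y_a>0$, and $c_a=0$ otherwise. The $c_a$ are nonincreasing and lie in $[0,1]$. Summation by parts gives $|\sum_{a\le k}c_aU_a|\le D_k$. Hence, for every $\lambda\ge0$,
$$k\lambda+\sum_a\omega_a(y_a-\lambda)_+\ \ge\ \sum_{a\le k}\max(y_a,\lambda)-D_k\ \ge\ T_i(k)-D_k .$$
At $\lambda=y_k$, the terms with $a>k$ vanish, and the left side equals $T_i(k)+\sum_{a\le k}c_aU_a\le T_i(k)+D_k$. This proves (4).

We next bound $D_k$ for a single draw, without conditioning on acceptance. The $U_a$ are then independent with mean zero. If $p_a=1$ or $y_a=0$, then $U_a=0$, and this covers all actions when $\tau=0$. Otherwise $p_a=r_a/\tau$. In that case $U_a$ lies in an interval that contains zero and has length $y_a/p_a\le\tau$, and its variance is at most $y_a^2/p_a\le\tau r_a$. We obtain three bounds:

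- Always, $D_k\le k\tau$.
- By the maximal form of Hoeffding's inequality [4], $\Pr[D_k>\tau\sqrt{kL}]\le2e^{-2L}$.
- By the maximal form of Bernstein's inequality [5], $\Pr[D_d>t]\le2\exp\big(-t^2/(2\tau R+2\tau t/3)\big)$. This is at most $2e^{-L}$ for $t=\sqrt{2\tau RL}+\tau L$.

A union bound over $i$ and $k$ gives failure probability at most $4dNe^{-L}$. Conditioning on acceptance at most doubles this. There are at most $d$ rounds, so the total is at most $8d^2Ne^{-L}=\delta$.

In the deterministic variant, $\hat T_i(k)$ is the largest sum of at most $k$ values $z_{ai}$ with $a\in H$. Every $a\notin H$ satisfies $(s-j)r_a\le B_j$ for all $j<s$, so $z_{ai}\le r_a\le\tau$. Thus $0\le T_i(k)-\hat T_i(k)\le k\tau$. ∎

Define
$$q(\varepsilon)=\min\Big\{k^*+\frac{\sqrt{k^*\min(k^*,L)}}{\varepsilon},\ \ \frac{L}{\rho^2\varepsilon^2}\Big\},$$
where the second term is infinite if $\rho=0$.

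**Theorem 1.** *With probability at least $1-\delta$, SCEPTER returns a minimum counterfactual explanation, or correctly reports that none exists, after $O(Q)$ solves, where*
$$Q=\min\Big\{d,\ N,\ \inf_{0<\varepsilon<1}\big(q(\varepsilon)+\nu(\varepsilon)\big)\Big\}.$$
*On this event, its expected additional work is $O(Q(d+N)\log d)$. The deterministic variant always satisfies these bounds with $k^*/\varepsilon$ in place of $q(\varepsilon)$.*

The additional work is never more than the $O(Nd\log d)$ of PRINCE.

*Proof.* Assume the conclusion of Lemma 1. If $i$ wins at budget $k<d$, then $\hat T_i(k)+\mathrm{err}(k)\ge T_i(k)>g_i$. Hence $\ell_i\le k_i$ for every $i$. When step 6 returns, every unexamined candidate has $k_i\ge\ell_i\ge b$, so $b=k^*$.

The total number of solves is linear in the final value of $s$, and step 2 bounds that value by $2\min(d,N)$. If $k^*=d$, then $q(\varepsilon)\ge d$ and we are done. Otherwise, fix $\varepsilon$.

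*The error becomes small.* We claim that, for a sufficiently large absolute constant $c$, every round with $s\ge c\,q(\varepsilon)$ satisfies
$$2\,\mathrm{err}(k)\le\varepsilon B_k\qquad\text{for all }k\le k^*.\tag{5}$$
By monotonicity, it suffices to check $k=k^*$.

- If $s\ge k^*+2\sqrt{k^*\min(k^*,L)}/\varepsilon$, then (5) follows from $\tau\le B_{k^*}/(s-k^*)$.
- If $s\ge32L/(\rho\varepsilon)^2$, then $\tau\le R/s$ gives $\mathrm{err}(k^*)\le R(\rho\varepsilon/4+\rho^2\varepsilon^2/32)\le\varepsilon B_{k^*}/2$.

For the deterministic variant, the first argument applies once $s\ge k^*+2k^*/\varepsilon$.

*Candidates with small $\ell_i$ are close.* Suppose that (5) holds and $\ell_i\le k\le k^*$. Let $S$ attain $T_i(k)$. Since $g_i<\hat T_i(k)+\mathrm{err}(k)$,
$$\sum_{a\notin S}z_{ai}=g_i-T_i(k)<2\,\mathrm{err}(k)\le\varepsilon B_k\le\varepsilon\sum_{a\notin S}r_a.\tag{6}$$
By (1), the pair $(S,i)$ satisfies (2). So $i$ is $\varepsilon$-close at budget $k$.

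*The algorithm stops.* Let $i_0$ be the first candidate in the fixed order that wins at budget $k^*$. Let $\nu'\le\nu(\varepsilon)$ count the candidates that are either

- near misses at budget $k^*-1$, or
- near misses at budget $k^*$ that precede $i_0$ in the fixed order.

No candidate wins at budget $k^*-1$. By (6), every candidate with $\ell_i<k^*$ is therefore of the first kind. Since $\ell_{i_0}\le k^*$, any other candidate ranked ahead of $i_0$ in step 5 has $\ell_i=k^*$ and precedes $i_0$ in the fixed order. By (6), it is of the second kind.

If also $s>\nu'$, then $i_0$ is examined, so $b=k^*$. Moreover, the candidate $j$ of rank $s+1$ has $\ell_j\ge k^*$, and step 6 returns. The algorithm thus stops with $s=O(q(\varepsilon)+\nu')$. Since it does not use $\varepsilon$, we may take the infimum. ∎

**Theorem 2.** *Suppose an explanation exists, and let $\varepsilon\in(0,1)$ be given. With probability at least $1-\delta$, an $\varepsilon$-explanation can be found with $O(\min\{d,N,q(\varepsilon)\})$ solves. Deterministically, $O(k^*/\varepsilon)$ solves suffice.*

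*Proof.* Add a test after step 5. Take the first-ranked candidate $i$, whose column is now known, and a set $S$ attaining $T_i(\ell_i)$. Return $(S,i)$ if it satisfies (2).

On the event of Lemma 1, $|S|\le\ell_i\le k^*$, so any pair returned is an $\varepsilon$-explanation. By (6), the test succeeds as soon as (5) holds. ∎

The tolerance can instead be placed on minimality, by replacing $r$ with $r/(1-\varepsilon)$. The output is then a true counterfactual explanation. It is no larger than any set whose deletion lets a candidate beat $rec$ by a factor above $1/(1-\varepsilon)$. The least size of such a set replaces $k^*$ in the cost.

We finally turn to recommenders that randomize their ranking. Suppose item $i$ is ranked by $e^{\phi\zeta_i}PPR(u,i)$, where $\phi\in(0,1]$ and the $\zeta_i$ are independent with
$$\Pr[\zeta_i>t+1]\ge e^{-1}\Pr[\zeta_i>t]\qquad\text{for all }t.\tag{7}$$
Standard exponential and Gumbel variables satisfy (7), because their hazard rates are at most one. Gumbel noise recommends $i$ with probability proportional to $PPR(u,i)^{1/\phi}$. The provider knows the noise and holds it fixed when actions are deleted, as in the Gumbel-max counterfactuals of [6]. Both $rec$ and $k^*$ now refer to the perturbed scores.

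**Theorem 3.** *On every graph, with probability at least $1-2\delta$ over the noise and the sampling, SCEPTER solves the exact problem for this recommender with $O(k^*+\sqrt{k^*L}/\phi+L)$ solves.*

*Proof.* The noise multiplies $r$ and the columns of $X$ by known positive numbers, so the proof of Theorem 1 applies. Take $\varepsilon=1-e^{-\phi}\ge\phi/2$. It suffices to show that $\nu'=O(L)$ with probability at least $1-\delta$. We use the tail argument familiar from exponential shifts [7].

Order the $N+1$ items before drawing the noise. Fix an item $j$ to play the role of $rec$, a budget $k<d$, and the value of $\zeta_j$. For each $i\ne j$ there is a fixed $t_i\in[-\infty,\infty]$ such that, at budget $k$, item $i$ wins exactly when $\zeta_i>t_i$ and is $\varepsilon$-close exactly when $\zeta_i>t_i-1$.

Condition on the set of $\varepsilon$-close items. By (7), they win independently, each with probability at least $1/e$. Let $h=\lceil3L\rceil$. The probability that there are at least $h$ of them and that the first $h$ all fail to win is at most $e^{-h/e}\le e^{-L}$.

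A union bound over the $(N+1)d$ pairs $(j,k)$ excludes all these events with probability at least $1-\delta$. Applying this to the realized $rec$ at budgets $k^*-1$ and $k^*$ gives $\nu'<2h$. If $k^*=d$, the claimed bound already follows from step 2. ∎

## 5 Lower Bounds

### 5.1 Setup

We describe hard instances by their contributions, whose common scale does not matter.

**From matrices to graphs.** Suppose $(r\,|\,X)=FF'$, where $F$ and $F'$ are nonnegative, have inner dimension $D$, and have row sums at most $K$. Build a graph with the following transitions:

- from $u$ to each $n_a$, with probability $1/d$;
- from $n_a$ to a middle node $c$, with probability $F_{ac}/K$;
- from $c$ to item $i$, with probability $F'_{ci}/K$.

All remaining probability goes to a sink that is not an item. The items and the sink have self-loops. This graph has $O((d+N)D)$ edges, and its contributions are $(1-\alpha)^2FF'/(dK^2)$.

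In Section 5.2 we take $F$ to be the identity, $r=\mathbf 1$, entries of $X$ in $[0,2]$, and $K=2(N+1)$. Given $X\mathbf 1$, any solve with an arbitrary real vector can be simulated by one product with $X$ or $X^\top$. This also holds for solves in the graph with any other set of actions deleted. It therefore suffices to count such products. Since $r=\mathbf 1$, the ratio $PPR(u,i|S)/PPR(u,rec|S)$ is the average of column $i$ outside $S$.

**Finding a planted column.** The next lemma adapts the divergence argument of Arias-Castro, Candès and Davenport [8] to two-sided matrix queries.

**Lemma 2.** *Let $N\ge4$, and let $v_1,\dots,v_N\in\mathbb R^d$ satisfy $\|\frac1N\sum_jv_jv_j^\top\|\le\kappa$ and $\|v_j\|^2\le\kappa N$. Let $Y=\sigma\Gamma+v_Je_J^\top$, where $\Gamma$ has independent standard Gaussian entries and $J$ is uniform and independent of $\Gamma$. An algorithm that finds $J$ with probability at least $1/2$ from $t$ adaptive products with $Y$ or $Y^\top$ has $t\ge\sigma^2/(4\kappa)$.*

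*Proof.* Fix the algorithm's coins so as to retain its success probability. Let $\mu_j$ be the law of the transcript given $J=j$, and let $\mu_0$ be its law for $Y=\sigma\Gamma$.

Each product is a batch of scalar linear measurements of $Y$. Orthonormalize these as they occur, in the Frobenius inner product, and drop the redundant ones. Given the past, a new measurement $M$ has a Gaussian outcome with variance $\sigma^2$. Its mean is $0$ under $\mu_0$ and $\langle M,v_je_j^\top\rangle$ under $\mu_j$. The chain rule gives
$$KL(\mu_0\,\|\,\mu_j)=\frac{1}{2\sigma^2}\,\mathbb E_{\mu_0}\|\Pi(v_je_j^\top)\|_F^2,$$
where $\Pi$ projects onto the span of all measurements.

Let $P$ and $P'$ project onto the spans of the left and right query vectors. Then $\Pi(V)=PV+(I-P)VP'$, so
$$\frac1N\sum_j\|\Pi(v_je_j^\top)\|_F^2\le\frac1N\sum_j\big(\|Pv_j\|^2+\|v_j\|^2\|P'e_j\|^2\big)\le\kappa\,(\operatorname{rank}P+\operatorname{rank}P')\le\kappa t .$$
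Under $\mu_0$, the probability of answering $j$ averages to at most $1/N$. Pinsker's inequality and concavity now give $\frac12-\frac1N\le\sqrt{\kappa t/(4\sigma^2)}$. ∎

### 5.2 Number of Solves

**Theorem 4.** *Let $k,\nu\ge1$ be integers and let $0<\varepsilon\le1/16$. Algorithms that access the edge weights only through solves obey the following worst-case bounds on instances with $k^*\le k$.*

*(a) Finding an $\varepsilon$-explanation with probability $2/3$ takes $\Omega(Q/\log Q)$ solves, where $Q=k+\sqrt k/\varepsilon$.*

*(b) Finding a minimum explanation with probability $2/3$, given that $\nu(\varepsilon)\le\nu$, takes $\Omega(Q/\log Q)$ solves, where $Q=k+\sqrt k/\varepsilon+\nu$.*

*(c) Finding an $\varepsilon$-explanation deterministically takes $\Omega(k/\varepsilon)$ solves.*

The hard instances for (a) and (b) have size polynomial in $Q$. On them, Theorems 1 and 2 are optimal within a factor $O(\log^{3/2}Q)$ for constant $\delta$. Part (c) is tight up to a constant.

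*Proof.* We use two random families with $4\le d\le N\le d^2$. Smaller values of $d$ arise only when the bound being proved is a constant. Put $\Lambda=\sqrt{2\ln(48dN)}$ and $\sigma=1/(64\Lambda)$. With probability at least $11/12$, any $2dN$ given centered Gaussians of variance at most one all lie in $[-\Lambda,\Lambda]$.

*First family.* Let $d\ge2k$ be prime. Index the $N=d(d-1)$ candidates by pairs $i=(b,b')\in\mathbb Z_d^2$ with $b'\ne0$, and put
$$S_i=\{b+b',\,b+2b',\,\dots,\,b+kb'\}.$$
For $k=1$ we may instead take any $d\ge4$, with $N=d$ and the singletons as the sets $S_i$. Define
$$\Phi=I-\frac{\mathbf 1\mathbf 1^\top}{d},\qquad v_i=-\frac{\Phi\mathbf 1_{S_i}}{8\sqrt k},\qquad\beta=\frac{\sqrt k}{16d}.$$
The family of sets is invariant under a 2-transitive group, and each $v_i$ is orthogonal to $\mathbf 1$. Hence $\sum_iv_iv_i^\top$ is a multiple of $\Phi$. Taking traces and using $\|v_i\|\le1$ shows that Lemma 2 applies with $\kappa=1/(d-1)$.

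With $Y$ as in that lemma, let column $i$ of $X$ be
$$x_i=(1-\beta)\mathbf 1-\tfrac12\mathbf 1_{S_i}+\Phi Ye_i.$$
A product with $X$ or $X^\top$ can be simulated by one with $Y$ or $Y^\top$.

With probability at least $11/12$, every entry of $\sigma\Phi\Gamma$ is at most $1/64$ in absolute value, and the sum of each column $i$ over $S_i$ is at most $\sqrt k/64$ in absolute value. Assume this event. The entries of $X$ then lie in $[0,2]$. Each column has average $1-\beta-k/(2d)<1$, so $rec$ is on top.

The $k$ smallest entries of $x_i$ are those in $S_i$, so $S_i$ is the best deletion for $i$ at budget $k$. Each noise column sums to zero. The noise therefore changes the average outside $S_i$ by at most $\sqrt k/(64(d-k))\le\beta/2$. For $i=J$, the planted vector adds $2\beta$ to this average. Thus the best ratio at budget $k$ is at least $1+\beta/2$ for $J$, and at most $1-\beta/2$ for all other candidates.

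*Second family.* Let $d=N=k+1$, $v_i=e_i$ and $X=\frac12\mathbf 1\mathbf 1^\top+Y$. Lemma 2 applies with $\kappa=1/d$. With probability at least $11/12$, all entries of $\sigma\Gamma$ are at most $1/64$ in absolute value. Then every column average is below one. Candidate $J$ wins when all actions except the $J$-th are deleted. No other candidate ever has a ratio above $33/64$.

*Parts (a) and (b).* If $\sqrt k/(64\varepsilon)\ge2k$, use the first family with a prime $d$ between $\sqrt k/(64\varepsilon)$ and $\sqrt k/(32\varepsilon)$. Such a prime exists by Bertrand's postulate, and it gives $\beta/2\ge\varepsilon$. Otherwise, use the second family. In both cases $d=\Theta(k+\sqrt k/\varepsilon)$.

On the stated events, $k^*\le k$ and only $J$ is $\varepsilon$-close at budget $k$. In particular, $\nu(\varepsilon)\le1$. An algorithm for (a) or (b), stopped at its worst-case number of solves, therefore identifies $J$ with probability at least $\frac23\cdot\frac{11}{12}>\frac12$. By Lemma 2, it makes $\Omega(d/\log d)$ solves.

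For the term $\nu$ in (b), use the singleton version of the first family with $d=N=\nu$. Then $k^*=1$, only $J$ wins at that budget, and $\nu(\varepsilon)\le N=\nu$. Lemma 2 gives $\Omega(\nu/\log\nu)$.

*Part (c).* Let $d=N=\lfloor k/(2\varepsilon)\rfloor\ge8k$, and suppose that $t\le d/4-1$ products always suffice. Answer the first $t$ queries according to $X_0=(1-\varepsilon)\mathbf 1\mathbf 1^\top$.

Consider the polytope of vectors in $[-1,1]^d$ orthogonal to $\mathbf 1$ and to all left queries, and let $v$ be a vertex. At most $t+1$ coordinates of $v$ differ from $\pm1$. Since the coordinates sum to zero, each of $+1$ and $-1$ occurs at least $d/2-(t+1)\ge k$ times. Choose $w$ orthogonal to all right queries, with $\|w\|_\infty=1$.

Both matrices $X_\pm=X_0\pm\frac12vw^\top$ agree with all answers, have entries in $[0,2]$, and have $rec$ on top. In a column $j$ with $|w_j|=1$, deleting $k$ smallest entries leaves the average $1-\varepsilon+k/(2(d-k))>1$. So $k^*\le k$ for both matrices, and the algorithm returns the same pair $(S,i)$ on both. Averaging the two inequalities (2) gives $1-\varepsilon>1-\varepsilon$, a contradiction. ∎

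The first family has $\rho\ge1/2$. Taking $k=\lfloor(128\varepsilon)^{-2}\rfloor$ for small $\varepsilon$ shows that the factor $\varepsilon^{-2}$ in the second term of $q(\varepsilon)$ is also optimal up to logarithms.

### 5.3 Running Time

We now allow unrestricted access to the graph. Consider two lists of $n$ vectors in $\{0,1\}^D$, with $D=\lceil\log^2n\rceil$. The randomized Orthogonal Vectors (OV) conjecture implies that, for every $\gamma>0$, no $O(n^{2-\gamma})$-time algorithm detects an orthogonal pair across the lists. By Chen [9, Theorem 1.5], it also rules out approximating their maximum inner product within any constant factor in that time.

**Theorem 5.** *Assume the OV conjecture, and fix $\gamma\in(0,1)$ and any function $f$. Deciding whether $k^*=1$ is impossible in time $O(m^{2-\gamma})$. Finding an $\varepsilon$-explanation is impossible in time $m^{1+o(1)}f(k^*)/\varepsilon^{1-\gamma}$, and also in time $m^{1+o(1)}f(\varepsilon)(k^*)^{1-\gamma}$.*

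Thus the running time obtained from Theorem 2 has the optimal exponent in $1/\varepsilon$ for fixed $k^*$, and in $k^*$ for fixed $\varepsilon$.

*Proof.* Let the lists be $(y_a)$ and $(w_i)$, and take $d=N=n$. Put $t_{ai}=\langle y_a,w_i\rangle$. All sums $t_i=\sum_at_{ai}$ can be computed in $O(nD)$ time. Both constructions below have nonnegative factorizations of inner dimension $D+1$. They give graphs with $m=O(nD)$ edges and rational weights of $O(\log n)$ bits.

If some $t_i<n$, an orthogonal pair exists. Otherwise, set
$$r_a=2D,\qquad b_i=2D-\frac{t_i-1/2}{n-1},\qquad x_{ai}=t_{ai}+b_i .$$
Then $0<b_i<2D-1$, so $g_i=2D-b_i-\frac12>\frac12$. Deleting the single action $a$ leaves $rec$ with a lead of $t_{ai}-\frac12$ over $i$. Hence $k^*=1$ exactly when an orthogonal pair exists.

If there is no such pair, no set of size at most one satisfies (2) with $\varepsilon=1/(4nD)$. We can therefore run a tolerant algorithm for the time it is allowed when $k^*=1$, and check its output in $O(nD)$ time. This proves the first two claims.

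For the last claim, fix $\varepsilon=1/2$ and let $M=\max_{a,i}t_{ai}$. For each $\theta\in\{\frac12,\frac32,\dots,D-\frac12\}$, set $r_a=\theta$ and $x_{ai}=t_{ai}$. Call $\theta$ *successful* if some $t_i>n\theta$, or if the algorithm returns a pair satisfying (2) within the time allowed for $k^*=n$.

A successful $\theta$ satisfies $M>\theta/2$. Conversely, let $\theta<M$. Either some $t_i>n\theta$, or $rec$ is on top and deleting all but one suitable action is an explanation. After $O(\log n)$ repetitions, every such $\theta$ is successful with high probability. The largest successful $\theta$ therefore approximates $M$ within a constant factor, and none is successful if $M=0$. The total time is $n^{2-\gamma+o(1)}$, a contradiction. ∎

## 6 Related Work

The closest work is PRINCE [1], to which we owe the problem, the decomposition (1), and the sorting rule for a single candidate. Later research has mainly broadened the setting. ACCENT [10] treats neural recommenders through influence estimates, again looping over candidates. Attolou et al. [11] explain missing recommendations in graphs, Černý et al. [12] use mixed-integer optimization, and Stratigi et al. [13] consider groups. Nguyen et al. [14] give a recent empirical comparison. To our knowledge, none of these improves the guarantee of [1].

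Csáji et al. [15] optimize PageRank by selecting edges, and Bojchevski and Günnemann [16] certify PageRank-based classifiers against edge changes. These methods optimize one PageRank objective at a time. Our saving comes from sharing solves among the $N$ objectives of the candidates.

Threshold sampling for subset sums is due to Duffield, Lund and Thorup [3]. Lin, Nguyen and Woodruff [17] study linear sketches for sums of the largest entries of a vector. Our setting has additional structure, namely one known upper bound $r$ shared by all the vectors. Sampling first and evaluating only the hard cases exactly is also used in bandit-based nearest-neighbor search [18]. For matrix-vector query complexity in general, see Sun et al. [19].

## 7 Conclusions and Future Work

Up to logarithmic factors, the number of solves needed for a minimum counterfactual explanation is governed by the explanation's size and by the near misses. A larger catalog or a longer user history increases it only through these quantities. With a constant tolerance or constant ranking noise, explanations of polylogarithmic size need polylogarithmically many solves on every graph.

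Our results are theoretical, and we have not evaluated SCEPTER experimentally. A logarithmic gap remains in the randomized bounds. The product $\sqrt k/\varepsilon$ is proved necessary for solves, but not for unrestricted running time. Finally, as in [1], a deletion removes only an outgoing edge of the user. Removing the reverse edge as well breaks (1) and calls for different methods.

## References

[1] A. Ghazimatin, O. Balalau, R. Saha Roy, G. Weikum. PRINCE: Provider-side interpretability with counterfactual explanations in recommender systems. WSDM 2020.

[2] W. Ogryczak, A. Tamir. Minimizing the sum of the $k$ largest functions in linear time. Information Processing Letters, 2003.

[3] N. Duffield, C. Lund, M. Thorup. Learn more, sample less: Control of volume and variance in network measurement. IEEE Transactions on Information Theory, 2005.

[4] W. Hoeffding. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association, 1963.

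[5] D. Freedman. On tail probabilities for martingales. Annals of Probability, 1975.

[6] M. Oberst, D. Sontag. Counterfactual off-policy evaluation with Gumbel-max structural causal models. ICML 2019.

[7] G. Miller, R. Peng, S. C. Xu. Parallel graph decompositions using random shifts. SPAA 2013.

[8] E. Arias-Castro, E. Candès, M. Davenport. On the fundamental limits of adaptive sensing. IEEE Transactions on Information Theory, 2013.

[9] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. CCC 2018. arXiv:1802.02325.

[10] K. H. Tran, A. Ghazimatin, R. Saha Roy. Counterfactual explanations for neural recommenders. SIGIR 2021.

[11] H.-M. Attolou, K. Tzompanaki, K. Stefanidis, D. Kotzinos. Why-not explainable graph recommender. ICDE 2024.

[12] J. Černý et al. Plausible counterfactual explanations of recommendations. arXiv:2507.07919, 2025.

[13] M. Stratigi, N. Bikakis, K. Stefanidis. Explaining group recommendations via counterfactuals. arXiv:2601.16882, 2026.

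[14] Q.-H. Nguyen et al. From top-1 to top-K: A reproducibility study and benchmarking of counterfactual explanations for recommender systems. arXiv:2604.19663, 2026.

[15] B. Csáji, R. Jungers, V. Blondel. PageRank optimization by edge selection. Discrete Applied Mathematics, 2014.

[16] A. Bojchevski, S. Günnemann. Certifiable robustness to graph perturbations. NeurIPS 2019.

[17] H. Lin, H.-A. Nguyen, D. Woodruff. On sketching trimmed statistics. arXiv:2506.07342, 2025.

[18] V. Bagaria, T. Baharav, G. Kamath, D. Tse. Bandit-based Monte Carlo optimization for nearest neighbors. IEEE Journal on Selected Areas in Information Theory, 2021.

[19] X. Sun, D. Woodruff, G. Yang, J. Zhang. Querying a matrix through matrix-vector products. ICALP 2019.
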